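\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ell}{\mathrm{L}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Di}{\mathrm{S}}
\newcommand{\NL}{\mathcal{N}_{\Ell}}
\newcommand{\ML}{\M_{\Ell}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\M}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\imag}{\mathrm{i}}

\begin{document}

\title{An Elementary Proof That Regularized\\ Neural Networks Are Optimal Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
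\maketitle

\begin{abstract}
Parhi and Nowak proved that a sufficiently wide univariate, single-hidden layer network, trained to optimality with a regularizer matched to its activation function, minimizes a generalized total variation among all interpolants of the data. Their proof invokes an infinite-dimensional representer theorem. This paper gives a short, self-contained proof with the same width. The least cost of fitting a vector of labels is a seminorm of that vector, and the theorem reduces to the triangle inequality for this seminorm. The proof uses no compactness argument, convex duality, or extreme points. It covers polynomial and fractional splines, and extends to arbitrary loss functions.
\end{abstract}

\begin{IEEEkeywords}
neural networks, splines, regularization, representer theorems
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{wide} neural network can fit a finite data set in many ways, and the regularizer decides among them. Although a regularizer is written in terms of weights, one would like to know which \emph{functions} it prefers. Parhi and Nowak~\cite{PN} answered this question for networks
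\begin{equation}
  f_\bth(x)=\sum_{k=1}^K v_k\,\rho(w_kx-b_k)+c(x),
  \label{eq:nn}
\end{equation}
whose activation function $\rho$ is a Green's function of a suitable operator $\Ell$ and whose bias $c$ satisfies $\Ell c=0$. Suppose that there are $N$ data points and that the null space of $\Ell$ has dimension $N_0$. Their main theorem says that, if $K\geq N-N_0$, an interpolating network that minimizes a path-norm $R(\bth)$ also minimizes the total variation norm $\tv{\Ell f}$ over \emph{all} interpolating functions $f$.

The argument in~\cite{PN} computes $\Ell f_\bth$ and then appeals to the representer theorem of Unser, Fageot, and Ward~\cite{UFW}, where the difficulty lies. That theorem produces a sparse minimizer. Its proof constructs a stable right inverse of $\Ell$, a Banach space, and a predual, applies the Banach--Alaoglu and Krein--Milman theorems, and analyzes the extreme points of the solution set.

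In this paper we observe that no minimizer has to be produced, since the theorem starts from one. It is enough to bound an \emph{infimum}. Let $p$ be the infimal cost of fitting given labels by finitely many translates of $\rho$. For an optimal network $f_\bth$ and any interpolant $f$ we show that
\[
  \tv{\Ell f_\bth}\;\leq\;R(\bth)\;\leq\;p(\text{labels})\;\leq\;\tv{\Ell f}.
\]
The outer two inequalities are triangle inequalities. The middle one holds because any $K+1$ neurons are linearly dependent on the data, up to a bias.

\subsection{Contributions}
We prove \cite[Theorem~9]{PN}, with the width $K\geq N-N_0$, from linear algebra and basic facts about distributions. No result of \cite{PN} or \cite{UFW} is used, and no topology is placed on the space of competing functions. Existence of optimal networks and the version with a loss function follow as remarks. The fractional operators that appear among the examples of~\cite{PN} cannot be defined on all tempered distributions, so we treat them separately in Section~\ref{sec:frac}. Only one step of the proof changes.

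\subsection{Related work}
Sparse solutions of such variational problems were studied by Fisher and Jerome~\cite{FJ}. Later derivations \cite{Boyer,BC} isolate the underlying convex geometry, but still rest on the existence of solutions and on extreme points. For the Rectified Linear Unit (ReLU), the link between weight regularization and linear splines is due to Savarese \emph{et al.}~\cite{Savarese}. Ongie and Parhi~\cite{OP} give a general framework, based on weak$^*$ lower semicontinuity, in which parametric and function-space problems have equal infima and minimizers transfer.

Two earlier approaches are closest to ours. Rosset \emph{et al.}~\cite{Rosset} and Boyd \emph{et al.}~\cite{Boyd} place the vector of samples in a convex hull and apply Carath\'eodory's theorem. The latter obtain saturating linear splines on an interval with at most $N+2$ knots. Flinth and Weiss~\cite{FW} factor out the null space, as we do, and reach $N-N_0$ knots. They work with a Banach native space and a pseudoinverse of $\Ell$, start from a solution of the variational problem, and obtain a sparse optimal measure through discretization. By bounding an infimum, we need neither to show that an integral belongs to a convex hull (rather than to its closure) nor to construct an optimal measure.

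The individual ingredients below are classical, and the simplification lies in how they are combined. Step~1 is Taylor's formula with integral remainder. The seminorm in Step~2 is an atomic norm~\cite{atomic}. Step~3 is the elimination step from the proof of Carath\'eodory's theorem. Lemma~\ref{lem:op} is a simple case of the classification of scale-invariant convolution operators~\cite{UB}, and the idea of correcting a Green's function by null space terms, used in Section~\ref{sec:frac}, appears in~\cite{UFW}.

\section{Preliminaries}\label{sec:prelim}
We write $\Sch$ for the Schwartz functions on $\R$, $\Sch'$ for the tempered distributions, and $\M$ for the finite signed measures, with norm $\tv{\mu}=|\mu|(\R)$. Further, $\delta_b$ is the unit mass at $b$, $\D$ is the derivative, and $\Di_wf=f(w\,\cdot)$ is dilation by $w\neq0$. As usual, operators on $\Sch'$ are understood to be continuous, so that they have a transpose $\Ell^*:\Sch\to\Sch$. Remark~\ref{rem:weak} shows that this convention can be exchanged for the continuity property on which \cite{PN} relies.

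\begin{definition}[see {\cite[Definitions~1 and~7]{PN}}]\label{def:adm}
A linear operator $\Ell:\Sch'\to\Sch'$ is \emph{neural network-admissible} if
\begin{enumerate}
  \item it commutes with translations;
  \item $\Ell\rho=\delta_0$ for some continuous function $\rho$, called a Green's function;
  \item its null space $\NL$ has finite dimension $N_0$;
  \item for some real function $g$, $\Ell\Di_w=g(w)\Di_w\Ell$ for all $w\neq0$.
\end{enumerate}
Its \emph{native space} is $\ML=\{f\in\Sch':\Ell f\in\M\}$.
\end{definition}

\begin{lemma}\label{lem:op}
Such an operator is a nonzero multiple of $\D^{N_0}$. In particular, $\NL$ consists of the polynomials of degree less than $N_0$.
\end{lemma}
\begin{proof}
Extend $\Ell$ complex-linearly and let $e_\omega(x)=e^{\imag\omega x}$. The distribution $e_{-\omega}\,\Ell e_\omega$ is invariant under translations, so it is a constant $\sigma(\omega)$. Thus $\ang{e_\omega,\Ell^*\varphi}=\sigma(\omega)\ang{e_\omega,\varphi}$ for $\varphi\in\Sch$. This shows that $\sigma$ determines $\Ell$ and, on taking $\varphi$ Gaussian, that $\sigma$ is smooth. Item~4 gives $\sigma(2\omega)=g(2)\sigma(\omega)$, and so
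\[
  \sigma^{(j)}(\omega)=\bigl(2^{-j}g(2)\bigr)^k\,\sigma^{(j)}(2^{-k}\omega),\qquad j,k\geq1.
\]
Choosing $2^j>|g(2)|$ and letting $k\to\infty$, we find that $\sigma$ is a polynomial. Comparing coefficients in $\sigma(2\omega)=g(2)\sigma(\omega)$ shows that it is a monomial. Hence $\Ell=\kappa\D^m$, with $\kappa\neq0$ by item~2 and $m=N_0$ by item~3.
\end{proof}

\section{Neural Network Training and Optimal Splines}\label{sec:main}
Fix data $(x_n,y_n)\in\R^2$, $n=1,\dots,N$. We take the $x_n$ distinct, since a repeated constraint is either redundant or infeasible. The parameters $\bth$ of \eqref{eq:nn} are $v_k,b_k\in\R$, $w_k\neq0$, and $c\in\NL$. The regularizer is
\[
  R(\bth)=\sum_{k=1}^K|v_k|\frac{|g(w_k)|}{|w_k|},
\]
and the two problems to be compared are
\begin{align}
  &\min_{\bth}\ R(\bth) &&\text{s.t.}\quad f_\bth(x_n)=y_n\ \text{ for all }n,\label{eq:train}\\
  &\min_{f\in\ML}\ \tv{\Ell f} &&\text{s.t.}\quad f(x_n)=y_n\ \text{ for all }n.\label{eq:var}
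\end{align}
Step~1 below shows that the elements of $\ML$ are continuous functions, so that \eqref{eq:var} makes sense.

By items~1 and~4 of Definition~\ref{def:adm},
\[
  \Ell\{\rho(w\,\cdot-b)\}=g(w)\,\Di_w\delta_b=\frac{g(w)}{|w|}\,\delta_{b/w}.
\]
In particular $g(1)=1$, and every network lies in $\ML$ and satisfies
\begin{equation}
  \tv{\Ell f_\bth}\leq R(\bth).
  \label{eq:easy}
\end{equation}

Since the bias costs nothing, we record samples modulo biases. Put
\[
  V=\R^N\big/\,\{(c(x_1),\dots,c(x_N)):c\in\NL\}.
\]
By Lemma~\ref{lem:op} and polynomial interpolation, $\dim V=\max\{N-N_0,0\}$. Let $[f]\in V$ be the class of $(f(x_1),\dots,f(x_N))$, let $[y]$ be the class of the labels, and let
\[
  a(b)=[\rho(\cdot-b)].
\]
A function $f$ can be made to interpolate the data by adding a bias exactly when $[f]=[y]$.

\begin{theorem}[{\cite[Theorem~9]{PN}}]\label{thm:main}
Suppose that $\Ell$ is neural network-admissible, $\rho$ is any continuous Green's function of $\Ell$, and $K\geq N-N_0$. If $\bth$ solves \eqref{eq:train}, then $f_\bth$ solves \eqref{eq:var}, and $\tv{\Ell f_\bth}=R(\bth)$.
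\end{theorem}

\begin{proof}
\emph{Step 1: On the data, every function is an integral of neurons.}
Let $f\in\ML$ and $\mu=\Ell f$, and let $I$ be a bounded open interval containing all the $x_n$. The function $F(x)=\int_I\rho(x-b)\dd\mu(b)$ is continuous. It is the convolution $\rho*(\mu|_I)$, so $\Ell F=\mu|_I$ by Lemma~\ref{lem:op}. Hence $\D^{N_0}(f-F)=0$ on $I$, and $f-F$ agrees on $I$ with an element of $\NL$. As $I$ can be arbitrarily large, $f$ is continuous. Sampling gives
\begin{equation}
  [f]=\int_I a(b)\dd\mu(b).
  \label{eq:int}
\end{equation}

\emph{Step 2: The triangle inequality.}
The span of the vectors $a(b)$, $b\in\R$, contains $[f]$ by \eqref{eq:int}. On this span define
\[
  p(z)=\inf\Bigl\{\sum_j|v_j| \;:\; z=\sum_jv_j\,a(b_j)\Bigr\},
\]
where the sums are finite but of any length. Representations can be scaled and added, so $p$ is a seminorm, and $p(a(b))\leq1$. Therefore
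\begin{equation}
  p([f])\leq\int_Ip(a(b))\dd|\mu|(b)\leq\tv{\Ell f}.
  \label{eq:tri}
\end{equation}
(The first inequality is clear for simple integrands. It passes to their uniform limits because a seminorm in finite dimensions is continuous.)

\emph{Step 3: $K$ neurons suffice.}
Suppose that $z=\sum_jv_ja(b_j)$ has more than $K$ terms, with every $v_j\neq0$. Since $\dim V\leq K$, there are numbers $t_j$, not all zero, with $\sum_jt_jv_ja(b_j)=0$. Changing all their signs if necessary, we have $\sum_jt_j|v_j|\geq0$. Then some $t_j$ is positive, and we rescale so that $\max_jt_j=1$. The coefficients $(1-t_j)v_j$ still represent $z$, at least one of them is zero, and
\[
  \sum_j|(1-t_j)v_j|=\sum_j(1-t_j)|v_j|\leq\sum_j|v_j|.
\]
Repeating this, we shorten any representation of $z$ to at most $K$ terms without raising $\sum_j|v_j|$.

Now let $\bth$ solve \eqref{eq:train} and let $f$ be feasible for \eqref{eq:var}, so that $[f]=[y]$. A representation of $[y]$ with at most $K$ terms gives a feasible network of cost $\sum_j|v_j|$: pad it with zero coefficients, take all $w_j=1$, and add a bias. Thus $R(\bth)\leq p([y])$ by Step~3. With \eqref{eq:easy} and \eqref{eq:tri},
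\[
  \tv{\Ell f_\bth}\leq R(\bth)\leq p([y])\leq\tv{\Ell f}.
\]
So $f_\bth$ solves \eqref{eq:var}, and the choice $f=f_\bth$ gives the equality.
\end{proof}

\begin{remark}[Arbitrary losses]\label{rem:loss}
Steps 1--3 show that for each $f\in\ML$ and $\varepsilon>0$, some network of width $K$ has the same samples as $f$ and cost at most $\tv{\Ell f}+\varepsilon$. Let $E(f)$ be any function of the samples, convex or not, and let $\lambda>0$. It follows, using \eqref{eq:easy}, that if $\bth$ minimizes $E(f_\bth)+\lambda R(\bth)$, then $f_\bth$ minimizes $E(f)+\lambda\tv{\Ell f}$ over $\ML$.
\end{remark}

\begin{remark}[Existence]\label{rem:exist}
Problem \eqref{eq:train} always has a solution. Indeed, a smooth compactly supported interpolant lies in $\ML$, so $p([y])$ is defined. Every feasible network costs at least $p([y])$, by \eqref{eq:easy} and \eqref{eq:tri}. The map $a$ is continuous and vanishes at infinity, since \eqref{eq:int} applied to $\rho(\cdot-b)$ gives $a(b)=0$ for $b\notin I$. Take $K$-term representations of $[y]$ whose costs tend to $p([y])$. Along a subsequence each $v_k$ converges in $\R$ and each $b_k$ converges in $[-\infty,\infty]$. Terms with $b_k\to\pm\infty$ tend to zero, and the remaining limits represent $[y]$ at cost at most $p([y])$.
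\end{remark}

\begin{remark}[The continuity convention]\label{rem:weak}
The representer theorem quoted in~\cite{PN} requires sampling to be weak$^*$-continuous. If this is assumed in place of the continuity of $\Ell$, the proof does not need Lemma~\ref{lem:op}. The weak$^*$ topology comes from identifying $f\in\ML$ with $(\Ell f,Pf)\in\M\times\NL$, for a projection $P$ onto $\NL$. The assumption therefore says that $f(x_n)=\int h_n\dd(\Ell f)+(Pf)(x_n)$, with $h_n$ continuous and vanishing at infinity. Taking $f=\rho(\cdot-b)$ shows that $(h_n(b))_n$ has class $a(b)$, which gives \eqref{eq:int} with $I=\R$.

The dimension of $V$ is also unchanged. The finite-dimensional space $\NL$ is invariant under translations, hence under $\D$, and it is invariant under $\Di_2$. Since $\D\Di_2=2\Di_2\D$, the restriction of $\D$ to $\NL$ is similar to twice itself and so is nilpotent. Thus $\D^{N_0}$ vanishes on $\NL$, which must be the space of polynomials of degree less than $N_0$.
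\end{remark}

\begin{example}
For the ReLU, $\Ell=\D^2$ and $R(\bth)=\sum_k|v_k||w_k|$. Let $x_1<\dots<x_N$ with $N\geq3$, and identify $V$ with $\R^{N-2}$ by recording the changes of slope of the piecewise linear interpolant. Then $\lVert a(b)\rVert_1\leq1$ for all $b$, and $a(x_2),\dots,a(x_{N-1})$ are the coordinate vectors. So $p$ is the $\ell^1$-norm, and \eqref{eq:tri} is the optimality of piecewise linear interpolation, as in~\cite{Savarese}.
\end{example}

\section{Fractional Activation Functions}\label{sec:frac}
Parhi and Nowak also apply their theorem to power activation functions of noninteger order $\gamma>1$, which we write as
\[
  \rho(x)=\begin{cases}\alpha\,|x|^{\gamma-1},&x<0,\\ \beta\,x^{\gamma-1},&x\geq0,\end{cases}
  \qquad(\alpha,\beta)\in\R^2\setminus\{0\}.
\]
By Lemma~\ref{lem:op}, the corresponding operators need a domain smaller than $\Sch'$. We use the one from~\cite{UFW}. With $m=\lceil\gamma\rceil$, let $X$ be the space of measurable functions bounded by a multiple of $(1+|x|)^{m-1}$. Both $\NL$ and $\ML$ are now taken inside $X$.

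We first recall the operator. On $\omega\neq0$, the Fourier transform of $\rho$ is \cite[Ch.~II]{GS}
\[
  \hat\rho(\omega)=\Gamma(\gamma)\bigl(\alpha(-\imag\omega)^{-\gamma}+\beta(\imag\omega)^{-\gamma}\bigr).
\]
It has no zeros because $e^{\imag\pi\gamma}$ is not real. Let $\Ell$ be the Fourier multiplier with symbol $\sigma=1/\hat\rho$, which is a multiple of $\D^\gamma$ when $\alpha=0$. For $\varphi\in\Sch$, both $\Ell\varphi$ and $\Ell^*\varphi$ are convolutions of $\varphi$ with homogeneous distributions of degree $-\gamma-1$, and so are $O((1+|x|)^{-\gamma-1})$. Since $m-1<\gamma$, the formula $\ang{\Ell f,\varphi}=\int f\,\Ell^*\varphi$ defines $\Ell$ on $X$. This operator commutes with translations and satisfies item~4 of Definition~\ref{def:adm} for $w>0$, with $g(w)=w^\gamma$.

Away from the origin, $\Ell f$ has Fourier transform $\sigma\hat f$. Hence the elements of $\NL$ are polynomials, and so are $\Ell\rho-\delta_0$ and $\Ell\{x^j\}$ for $0\leq j<m$. The latter are homogeneous of negative degree, so they vanish. Thus $\rho$ is a Green's function, $\NL$ consists of the polynomials of degree less than $m$, and $N_0=m$.

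If $\alpha=\pm\beta$, then $\sigma$ is even or odd, item~4 holds for all $w\neq0$, and we allow input weights of both signs. Otherwise we require $w_k>0$. This is forced, because $\rho(-\,\cdot)$ is then not in $\ML$: the Fourier transform $\sigma(\omega)/\sigma(-\omega)$ of its image under $\Ell$ jumps at the origin, whereas that of a finite measure is continuous.

\begin{proposition}
Theorem~\ref{thm:main} and Remarks~\ref{rem:loss} and~\ref{rem:exist} hold for these operators, with $R(\bth)=\sum_k|v_k||w_k|^{\gamma-1}$.
\end{proposition}
\begin{proof}
Another Green's function differs from $\rho$ by an element of $\NL$, which the bias absorbs. Inequality \eqref{eq:easy}, the dimension of $V$, and Steps~2 and~3 are as before. It remains to prove \eqref{eq:int} with $I=\R$, and that $a$ vanishes at infinity.

For $|b|<1$ let $G_b=\rho(\cdot-b)$. For $|b|\geq1$ let $G_b$ be $\rho(\cdot-b)$ minus its Taylor polynomial of degree $m-2$ at $0$. Then $\Ell G_b=\delta_b$ and $[G_b]=a(b)$. We have $|G_{\pm1}(x)|\leq C|x|^{m-1}$, by Taylor's theorem for $|x|\leq1/2$ and by the growth of $\rho$ elsewhere. For $|b|\geq1$, homogeneity gives
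\[
  |G_b(x)|=|b|^{\gamma-1}\,\bigl|G_{b/|b|}(x/|b|)\bigr|\leq C\,|b|^{\gamma-m}\,|x|^{m-1}.
\]
Since $\gamma<m$, it follows that $a$ vanishes at infinity and that $|G_b(x)|\leq C'(1+|x|)^{m-1}$ for all $b$ and $x$.

Given $f\in\ML$ and $\mu=\Ell f$, the function $F=\int G_b\dd\mu(b)$ is therefore continuous and lies in $X$. By Fubini's theorem,
\[
  \ang{\Ell F,\varphi}=\int\ang{\Ell G_b,\varphi}\dd\mu(b)=\int\varphi\dd\mu,\qquad\varphi\in\Sch.
\]
Hence $f-F\in\NL$, so $f$ is continuous and $[f]=[F]=\int a\dd\mu$.
\end{proof}

\section{Conclusion \& Future Work}
The optimality of regularized univariate networks follows from three facts. The samples of any function in the native space are an integral of samples of neurons, the cost of fitting samples is a seminorm, and linearly dependent neurons can be removed at no cost. Only the first fact involves analysis of the operator. A natural next step is to look for equally direct proofs of the integral formula \eqref{eq:int} for multivariate networks, where the other two steps apply unchanged.

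\end{document}
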